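# Divergence from Marginal Independence Models and Treedepth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed formula for the Kullback–Leibler divergence from an arbitrary distribution to an arbitrary discrete marginal independence model, up to an additive error that does not depend on the state spaces. We also show that the largest divergence from a model on $n$ variables with $r$ states each is $(n-d)\log r+O(d\log n)$, where $d$ is the treedepth of the associated split closed order ideal. For a bidirected graph, $d$ is the usual treedepth. This extends the theorem of Ay and Knauf on complete independence to all the models classified by Ponce-Carrión and Sullivant.

## 1. Introduction

A marginal independence model consists of the distributions that satisfy a list of statements $X_{\pi_1}\perp\!\!\!\perp\cdots\perp\!\!\!\perp X_{\pi_k}$. Drton and Richardson [6] studied the lists that come from bidirected graphs, and Boege, Petrović and Sturmfels [4] those that come from simplicial complexes. Ponce-Carrión and Sullivant [15] showed that arbitrary lists are classified by split closed order ideals $\mathcal C$ of partial set partitions, and that each discrete model $\mathcal M_{\mathcal C}$ is toric in cdf coordinates.

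In this paper, we ask how far a distribution can be from such a model, and which feature of $\mathcal C$ decides this. We measure distance by

$$D(P\|\mathcal M_{\mathcal C})=\min_{Q\in\mathcal M_{\mathcal C}}\sum_xP(x)\log\frac{P(x)}{Q(x)},\qquad D(\mathcal M_{\mathcal C})=\sup_P D(P\|\mathcal M_{\mathcal C}).$$

For an empirical distribution $P$, the first problem is maximum likelihood estimation. It is treated by iterative fitting in [6] and algebraically, for small models, in [4].

The second problem was posed for exponential families by Ay [2]. Ay and Knauf [3] proved that the answer for complete independence of $n$ variables with $r$ states is $(n-1)\log r$. Matúš [12] treated hierarchical models, and Alexandr and Hoşten [1] treated linear and toric models. The toric theory does not apply here, because the divergence is computed in probability coordinates, where $\mathcal M_{\mathcal C}$ is usually not toric. Montúfar, Rauh and Ay [13] bound the divergence from a model by finding exponential families inside it. For a bidirected graph with clique number $\omega$, the partition model of a largest clique gives the bound $(n-\omega)\log r$. We will see that the correct parameter is treedepth.

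In Section 2, we attach to $\mathcal C$ a set of rooted forests $T$. Each gives a Bayesian network containing $\mathcal M_{\mathcal C}$, and hence a factorization $P^T$ fitted to $P$. In Section 3, we show that the pointwise minimum of these factorizations is nearly a maximum likelihood estimate.

**Theorem.** *For every split closed order ideal $\mathcal C$, all finite state spaces, and every distribution $P$,*

$$D(P\|\mathcal M_{\mathcal C})=\sum_xP(x)\log\frac{P(x)}{\min_TP^T(x)}+O(n\log^2n),$$

*with an absolute implied constant.*

The error of this formula can be linear in $n$, so the bound is optimal up to logarithmic factors. The formula also gives the exact divergence rate of an independent sample.

In Section 4, we turn to the largest divergence. The treedepth of $\mathcal C$ is the least height of one of the forests $T$.

**Theorem.** *If $\mathcal C$ has treedepth $d$ and every variable has $r$ states, then*

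$$(n-d)\log r\le D(\mathcal M_{\mathcal C})\le(n-d)\log r+d\log(11n^2).$$

We also give a version for unequal state spaces, and show that the error need not vanish as $r\to\infty$. Finally, in Section 5 we specialize to graphs and simplicial complexes. For graphs the error is bounded in terms of $d$ alone, and treedepth governs the divergence qualitatively even for binary variables.

## 2. Split closed order ideals and splitting forests

In this section we recall the models and define the forests that control the divergence.

Throughout, $n\ge2$ and logarithms are natural. The variable $X_i$ takes values in $[r_i]$. We write $\mathcal R_A=\prod_{i\in A}[r_i]$, $\mathcal R=\mathcal R_{[n]}$ and $N=r_1\cdots r_n$. The marginal of $P$ on $A$ is $P_A$, with $P_\emptyset=1$. Functions on $\mathcal R_A$ are also regarded as functions on $\mathcal R$.

Following [15], $P\Pi_{n,2}$ is the set of partitions $\pi=\pi_1|\cdots|\pi_k$, with $k\ge2$, of subsets $|\pi|\subseteq[n]$. One moves down in this poset by deleting elements or merging blocks. An order ideal $\mathcal C$ is *split closed* if, whenever $\pi$ and $\sigma_1|\sigma_2$ lie in $\mathcal C$ and $\sigma_1\cup\sigma_2$ is a block of $\pi$, replacing that block by $\sigma_1|\sigma_2$ gives an element of $\mathcal C$. The model $\mathcal M_{\mathcal C}$ consists of the distributions $Q$ on $\mathcal R$ with $Q_{|\pi|}=\prod_jQ_{\pi_j}$ for all $\pi\in\mathcal C$. We fix such a $\mathcal C$.

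**Definition 2.1.** A nonempty set is *connected* if it is not $|\pi|$ for any $\pi\in\mathcal C$. The *components* of $A\subseteq[n]$ are its maximal connected subsets.

The next lemma is essentially contained in [15], and the description of independence by connected sets goes back to Matúš [11].

**Lemma 2.2.**

1. *The components $C_1,\dots,C_k$ of a set $A$ partition $A$. If $B\subseteq A$, the components of $B$ are those of the sets $B\cap C_j$.*
2. *A distribution $Q$ lies in $\mathcal M_{\mathcal C}$ if and only if $Q_A=\prod_CQ_C$ for every $A$, where $C$ runs over the components of $A$.*

*Proof.* Let $\pi\in\mathcal C$. A connected subset of $|\pi|$ lies in one block, since otherwise the restriction of $\pi$ to it would belong to $\mathcal C$. It follows that the union of two intersecting connected sets is connected. Singletons are connected, so (1) follows.

It also follows that the components of $|\pi|$ are those of its blocks. Hence the factorizations in (2) imply every statement in $\mathcal C$. The converse holds by induction on $\#A$, since a nonempty set $A$ is either connected or equal to some $|\pi|$. ∎

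**Definition 2.3.** A *splitting forest* of $A$ is a rooted forest on $A$ built as follows. In each component $C$ of $A$, choose a root $i$, and attach below it a splitting forest of $C\setminus i$. We write $T_i$ for the set consisting of $i$ and its descendants. When $A$ is not mentioned, it is $[n]$.

The *height* of $T$ is the largest number of vertices on a path from a root to a leaf. The *treedepth* of $\mathcal C$ is the least height of a splitting forest.

The connected sets form a building set, and splitting forests are its $B$-forests in the sense of Postnikov [16]. For a graph they are the elimination forests, and we recover the usual treedepth [14].

**Example 2.4.** Let $\mathcal C$ be generated by $12|4$ and $1|34$. The connected sets are the intervals of $[4]$, so this is the model of the path on four vertices. One splitting forest has root $2$, with children $1$ and $3$, and with $4$ below $3$. Deleting any vertex leaves a connected pair, so the treedepth is $3$.

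**Definition 2.5.** For a distribution $P$ and a splitting forest $T$ of $A$, let

$$P^T(x)=\prod_{i\in A}P(x_i\mid x_{T_i\setminus i}),$$

where a probability conditioned on a null event is $0$. For $A=[n]$ and $X\sim P$, let

$$I_T(P)=\mathbb E_P\log\frac{P}{P^T}=\sum_{i=1}^nH(X_i\mid X_{T_i\setminus i})-H(X).$$

This is the standard expression for the divergence from the Bayesian network in which the parents of $i$ are $T_i\setminus i$.

**Proposition 2.6.** *If $Q\in\mathcal M_{\mathcal C}$ and $T$ is a splitting forest of $A$, then $Q^T=Q_A$. Consequently $D(P\|\mathcal M_{\mathcal C})\ge I_T(P)$ for every splitting forest $T$ of $[n]$.*

*Proof.* The first claim follows by induction on $\#A$. Use the chain rule at the root if $A$ is connected, and Lemma 2.2(2) otherwise. If $D(P\|Q)<\infty$, we therefore have

$$D(P\|Q)=I_T(P)+\sum_i\mathbb E_P\log\frac{P(X_i\mid X_{T_i\setminus i})}{Q(X_i\mid X_{T_i\setminus i})}.$$

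Each summand is a conditional divergence, so it is nonnegative. ∎

## 3. The divergence of a given distribution

In this section we compare $D(P\|\mathcal M_{\mathcal C})$ with

$$\Phi_{\mathcal C}(P)=\mathbb E_P\log\frac{P}{\min_TP^T}.$$

To construct points of the model, we keep its monomial equations and relax the consistency of marginals to an inequality.

**Definition 3.1.** A family of functions $m_A:\mathcal R_A\to\mathbb R_{\ge0}$, for $A\subseteq[n]$, is *subconsistent* if

1. $m_\emptyset=1$ and $m_A=\prod_Cm_C$, where $C$ runs over the components of $A$, and
2. $\sum_{x_i}m_A(x_A)\le m_{A\setminus i}(x_{A\setminus i})$ whenever $i\in A$.

This is analogous to the sub-no-signalling relaxation of Lancien and Winter [10]. Holden and Kalai [9] convert nearly perfect sub-no-signalling strategies into no-signalling ones, with a loss depending only on the number of players. The following lemma is in the same spirit. Its proof uses Möbius parameters, as in [6].

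**Lemma 3.2.** *For every subconsistent family there is a $Q\in\mathcal M_{\mathcal C}$ with $Q\ge n^{-n}m_{[n]}$ pointwise.*

*Proof.* Put $q_A=n^{-\#A}m_A$, and give each variable an extra state $*$. To the point that equals $x_A\in\mathcal R_A$ on $A$ and $*$ elsewhere, assign the mass

$$\widetilde Q(x_A,*)=\sum_{j\ge0}(-1)^jb_j,\qquad b_j=\sum_{\substack{S\subseteq[n]\setminus A\\ \#S=j}}\ \sum_{x_S\in\mathcal R_S}q_{A\cup S}(x_A,x_S).$$

Each set of size $j+1$ arises in $j+1$ ways by adding an element to a set of size $j$. Each set of size $j$ has at most $n$ such extensions. Condition (2) and the factor $1/n$ therefore give $(j+1)b_{j+1}\le b_j$. The terms of the alternating sum decrease, so $\widetilde Q\ge0$.

For $x_A\in\mathcal R_A$, the total mass of the event $X_A=x_A$ is

$$\sum_{E\supseteq A}\ \sum_{x_{E\setminus A}}q_E(x_E)\sum_{A\subseteq B\subseteq E}(-1)^{\#(E\setminus B)}=q_A(x_A).$$

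Taking $A=\emptyset$ shows that $\widetilde Q$ is a probability distribution.

Let $C_1,\dots,C_k$ be the components of some set, and let $B_j\subseteq C_j$. Lemma 2.2(1) and condition (1) give $q_{B_1\cup\dots\cup B_k}=\prod_jq_{B_j}$. The indicators of the events $X_B=x_B$, for $B\subseteq C_j$ and $x_B\in\mathcal R_B$, span all functions of the enlarged vector $X_{C_j}$. Hence $X_{C_1},\dots,X_{C_k}$ are independent under $\widetilde Q$.

Finally, merge the state $*$ with the state $1$ in each variable. This preserves independence, and the resulting distribution satisfies $Q\ge q_{[n]}$. ∎

*Remark.* The marginals of any point of $\mathcal M_{\mathcal C}$ are subconsistent. By Hölder's inequality, subconsistent families are closed under weighted geometric means. Thus minimizing $\mathbb E_P\log(P/m_{[n]})$ is a convex problem in $\log m$, and by Lemma 3.2 its value is within $n\log n$ of $D(P\|\mathcal M_{\mathcal C})$.

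For the lower bound we need a version of Proposition 2.6 in which the forest may depend on the point $x$. We use the heavy path decomposition of Sleator and Tarjan [17].

**Lemma 3.3.** *If $P$ and $Q$ are distributions with $D(P\|Q)<\infty$, then*

$$\mathbb E_P\log\max_T\frac{Q^T}{P^T}\le n\log_2(2n)\log(6n).$$

*Proof.* Call a sequence $\gamma=((i_1,S_1),\dots,(i_k,S_k))$ a *chain* if $i_j\notin S_j$ and $S_j\cup\{i_j\}\subseteq S_{j+1}$. Its size is $s(\gamma)=\#S_k+1$. On the support of $P$, put

$$L_\gamma(x)=\prod_{j=1}^k\frac{Q(x_{i_j}\mid x_{S_j})}{P(x_{i_j}\mid x_{S_j})}.$$

Given $X_{S_k}$, the last factor has conditional expectation at most $1$, and the other factors are fixed. By induction, $\mathbb E_PL_\gamma\le1$.

A chain of size $s$ can be encoded by listing $S_k\cup\{i_k\}$ so that $S_j$ is the set of entries before $i_j$, and marking the entries $i_j$. The last entry is always marked, so there are at most $n^s2^{s-1}$ such chains. Therefore

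$$Z=\sum_\gamma(3n)^{-s(\gamma)}L_\gamma\quad\text{satisfies}\quad\mathbb E_PZ\le\sum_{s\ge1}\frac{2^{s-1}}{3^s}=1.$$

Now fix $T$, and join each nonleaf vertex to one child with the most descendants. This partitions $T$ into at most $n$ paths. Read upwards, a path with top vertex $u$ gives a chain of pairs $(i,T_i\setminus i)$ of size $\#T_u$. The ratio $Q^T/P^T$ is the product of the $L_\gamma$ over these chains.

If a top vertex $u$ has a parent $p$, then $\#T_p\ge2\,\#T_u$. So each vertex lies in $T_u$ for at most $\log_2(2n)$ top vertices $u$, and the sizes of the chains sum to at most $n\log_2(2n)$. Since $L_\gamma\le(3n)^{s(\gamma)}Z$, we obtain

$$\log\frac{Q^T}{P^T}\le n\log(1+Z)+n\log_2(2n)\log(3n).$$

The right side does not depend on $T$, and $\mathbb E_P\log(1+Z)\le\log2$ by Jensen's inequality. ∎

**Theorem 3.4.** *For every distribution $P$,*

$$-n\log_2(2n)\log(6n)\le D(P\|\mathcal M_{\mathcal C})-\Phi_{\mathcal C}(P)\le n\log n.$$

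*Proof.* Let $m_A$ be the pointwise minimum of $P^T$ over the splitting forests $T$ of $A$. The forests of different components are chosen independently, so condition (1) of Definition 3.1 holds. For a connected set $C$ we have

$$m_C(x)=\min_{i\in C}P(x_i\mid x_{C\setminus i})\,m_{C\setminus i}(x).\tag{1}$$

Summing over $x_i$ gives condition (2) for $C$. For a general set $A$, apply this to the component containing $i$ and multiply by the factors of the other components. Thus the family is subconsistent. Lemma 3.2 gives $Q\in\mathcal M_{\mathcal C}$ with $Q\ge n^{-n}\min_TP^T$, which proves the upper bound.

Conversely, let $Q\in\mathcal M_{\mathcal C}$ with $D(P\|Q)<\infty$. Since $Q=Q^T$ for every $T$,

$$D(P\|Q)=\Phi_{\mathcal C}(P)-\mathbb E_P\log\max_T\frac{Q^T}{P^T}.$$

The lower bound follows from Lemma 3.3. ∎

The proof gives an explicit point of the model whose log-likelihood per observation is within $O(n\log^2n)$ of the global maximum. Recursion (1) evaluates $\Phi_{\mathcal C}$ without listing the forests.

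**Example 3.5.** Let $\mathcal C=\{1|2,\,1|3,\,2|3\}$ on binary variables, and let $P$ be uniform on $\{111,222\}$. Then $\Phi_{\mathcal C}(P)=\log2$.

For $Q\in\mathcal M_{\mathcal C}$, independence of any pair gives $Q(111)Q(222)\le1/16$. Equality would force uniform marginals and $Q(111)=Q(222)=1/4$. Then $Q(112)=Q(122)=0$, which contradicts $Q_{13}(1,2)=1/4$. By compactness, $D(P\|\mathcal M_{\mathcal C})>\log2$.

Now take $k$ such triples, require them to be mutually independent, and use the product of $k$ copies of $P$. Both quantities are multiplied by $k$. So the difference in Theorem 3.4 can be a positive multiple of $n$.

Because the error does not depend on the state spaces, it disappears from asymptotic rates. Regard $k$ independent samples from $P$ as one observation of $n$ variables with state spaces $[r_i]^k$. The model on these larger spaces imposes $\mathcal C$ on the $n$ sequences and allows dependence across the $k$ samples.

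**Corollary 3.6.** *Let $I=\max_TI_T(P)$. Let $(W_T)$ be a centered Gaussian vector with the same covariance as $(\log(P/P^T))_T$ under $P$. Then, as $k\to\infty$,*

$$D(P^{\otimes k}\|\mathcal M_{\mathcal C})=kI+\sqrt k\;\mathbb E\max_{T:\,I_T(P)=I}W_T+o(\sqrt k).$$

*Proof.* We have $(P^{\otimes k})^T=(P^T)^{\otimes k}$. Write the sum of $\log(P/P^T)$ over the $k$ samples as $kI_T(P)+\sqrt k\,W_{T,k}$. Then

$$\Phi_{\mathcal C}(P^{\otimes k})=kI+\sqrt k\;\mathbb E\max_T\Big(W_{T,k}-\sqrt k\,(I-I_T(P))\Big).$$

By the central limit theorem, the maximum converges in distribution to the maximum in the statement. Its absolute value is at most $\max_T|W_{T,k}|$, which is bounded in $L^2$, so the expectations converge. Now apply Theorem 3.4. ∎

## 4. The maximum divergence

In this section we estimate $D(\mathcal M_{\mathcal C})$. Unequal state spaces call for a weighted treedepth.

**Definition 4.1.** Given real numbers $s_1,\dots,s_n\ge1$, let

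$$\tau_s(A)=\min_T\ \max_\rho\ \prod_{i\in\rho}s_i,$$

where $T$ runs over the splitting forests of $A$ and $\rho$ over the root-to-leaf paths of $T$. Put $\tau_s(\emptyset)=1$ and $\tau_s=\tau_s([n])$.

If all weights equal $s$ and $\mathcal C$ has treedepth $d$, then $\tau_s=s^d$. The definition gives two facts that we will need:

- Every nonempty set $A$ has a component $A^\circ$ with $\tau_s(A^\circ)=\tau_s(A)$. We fix one, and put $\emptyset^\circ=\emptyset$.
- If $C$ is connected and $i\in C$, then $\tau_s(C)\le s_i\,\tau_s(C\setminus i)$.

**Theorem 4.2.** *Let $\mathcal C$ have treedepth $d$. If every $r_i$ equals $r$, then*

$$(n-d)\log r\le D(\mathcal M_{\mathcal C})\le(n-d)\log r+d\log(11n^2).$$

*For arbitrary state spaces, with $\tau=\tau_{(r_1,\dots,r_n)}$,*

$$\log\frac N\tau-n\log2\le D(\mathcal M_{\mathcal C})\le\log\frac N\tau+n\log(11n^2).$$

The upper bounds come from a pointwise statement. Lemma 3.2 loses a factor for every variable, whereas here we can only afford a factor for every level of a forest. We therefore use a different construction, which prescribes the Hoeffding components [8] of $Q$ relative to the uniform distribution.

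**Proposition 4.3.** *Suppose $r_i=11n^2s_i$ with $s_i\ge1$ for all $i$. Then for every distribution $P$ there is a $Q\in\mathcal M_{\mathcal C}$ with $Q\ge(\tau_s/N)\,P$.*

*Proof.* **Step 1: a tree of connected sets.** We define words $w$ and sets $C_w$ recursively. The empty word $o$ has $C_o=[n]^\circ$. If $w$ is a word and $i\in C_w$, then $wi$ is a word and $C_{wi}=(C_w\setminus i)^\circ$. For a graph, this is an escape strategy in the search game for treedepth [7].

Call $w$ *terminal* if $C_w=\emptyset$. Write $\ell(w)$ for its length, and $w<v$ if $w$ is a proper prefix of $v$. Put $t=11n$ and define

$$c_o=2\tau_s,\qquad c_{wi}=\frac{t}{r_i}\,c_w=\frac{c_w}{ns_i},\qquad g_w=c_wP_{C_w}.$$

The two facts above give $c_w\le2\tau_s(C_w)\,n^{-\ell(w)}$ by induction. The terminal words are the leaves of a tree in which each node has at most $n$ children. Hence

$$\sum_{v\text{ terminal}}c_v\le2\sum_{v\text{ terminal}}n^{-\ell(v)}\le2.\tag{2}$$

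**Step 2: centering.** Let $E_i$ be the operator that averages uniformly over $x_i$. For nonterminal $w$, put

$$h_w=\prod_{i\in C_w}(1-E_i)\,g_w=c_w\sum_{S\subseteq C_w}\frac{(-1)^{\#S}}{\prod_{i\in S}r_i}\,P_{C_w\setminus S}.$$

This function depends only on $x_{C_w}$, and $E_ih_w=0$ for $i\in C_w$. The term $S=\emptyset$ is $g_w$.

For each nonempty $S\subseteq C_w$, extend $w$ by letters from $S$ for as long as the current set meets $S$. This produces a word $v=wi_1\cdots i_j$ with $j\ge1$ and $C_v\subseteq C_w\setminus S$. In particular $P_{C_w\setminus S}\le P_{C_v}$.

Every set $S$ assigned to a given $v$ contains the distinct letters $i_1,\dots,i_j$. The absolute values of the coefficients of these sets therefore sum to at most

$$\frac{c_w}{r_{i_1}\cdots r_{i_j}}\prod_{i=1}^n\Big(1+\frac1{r_i}\Big)\le2t^{-j}c_v.$$

With $a(w,v)=2t^{\ell(w)-\ell(v)}$, we conclude that

$$|h_w-g_w|\le e_w:=\sum_{v>w}a(w,v)\,g_v.\tag{3}$$

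A word has only one prefix of each length. So for every $v$,

$$\sum_{w<v}a(w,v)\le\varepsilon:=\frac2{t-1}.\tag{4}$$

**Step 3: a signed solution.** Call a set $F$ of nonterminal words *admissible* if the sets $C_w$, for $w\in F$, are distinct and are the components of their union. The empty set is admissible. Define

$$f=\sum_{F\text{ admissible}}\ \prod_{w\in F}h_w,\qquad g=\sum_{F\text{ admissible}}\ \prod_{w\in F}g_w,\qquad Q=\frac fN.$$

Let $f_A$ be the average of $f$ over the coordinates outside $A$. Averaging kills every term in which some $C_w$ is not contained in $A$, and leaves the other terms unchanged. In particular $f_\emptyset=1$.

By Lemma 2.2(1), choosing an admissible set inside $A$ is the same as choosing one inside each component of $A$. Thus $f_A=\prod_Cf_C$ over the components of $A$. So $Q$ has total mass $1$ and satisfies the factorizations of Lemma 2.2(2).

**Step 4: positivity.** By (3),

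$$|f-g|\le\sum_{F\text{ admissible}}\ \prod_{w\in F}(g_w+e_w)\ -\ g.$$

Expand the sum on the right, with the convention $a(w,w)=1$. A term is given by an admissible $F$ and a word $v_w\ge w$ for each $w\in F$. Its value is $\prod_{w\in F}a(w,v_w)\,g_{v_w}$.

No word of $F$ is a prefix of another, because the sets $C_w$ are nonempty and disjoint. Hence the words $v_w$ are distinct. Since $C_{v_w}\subseteq C_w$, Lemma 2.2(1) shows that the nonterminal words among them form an admissible set $F'$. The term is therefore determined by $F'$, a set of terminal words, and a nonterminal prefix of each word in these two sets.

Sum over the prefixes using (4), and then use (2) and $\#F'\le n$. This gives

$$\sum_F\prod_{w\in F}(g_w+e_w)\le\Big(\sum_{F'}\prod_{v\in F'}(1+\varepsilon)g_v\Big)\prod_{v\text{ terminal}}(1+\varepsilon c_v)\le e^{\varepsilon(n+2)}g.$$

For $n\ge2$ we have $\varepsilon(n+2)\le2/5$, and $e^{2/5}<3/2$. It follows that

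$$f\ge\frac g2\ge\frac{g_o}2=\tau_sP_{C_o}\ge\tau_sP.$$

Thus $Q$ is nonnegative, lies in $\mathcal M_{\mathcal C}$, and satisfies the required bound. ∎

*Proof of Theorem 4.2.* First suppose that every $r_i$ equals $r$. If $r\ge11n^2$, apply Proposition 4.3 with $s_i=r/(11n^2)$. For each $P$ it gives a point $Q$ of the model with

$$Q\ge r^{d-n}(11n^2)^{-d}P.\tag{5}$$

If $r<11n^2$, the uniform distribution satisfies (5). This proves the upper bound.

For the lower bound, choose a splitting forest $T$ of height $d$, and let $h(i)$ be the height of the subtree rooted at $i$. Take independent uniform variables $Y_1,\dots,Y_d$ on $[r]$, and let $P$ be the law of $X_i=Y_{h(i)}$. The descendants of $i$ use only the $Y_j$ with $j<h(i)$. Hence $H(X_i\mid X_{T_i\setminus i})=\log r$ for every $i$, while $H(X)=d\log r$. So $I_T(P)=(n-d)\log r$, and Proposition 2.6 applies.

Now let the state spaces be arbitrary. Enlarge the $i$th one to $11n^2r_i$ states and apply Proposition 4.3 with $s_i=r_i$. Then merge all new states with the state $1$. The result is a point $Q$ of the original model with $Q\ge(11n^2)^{-n}(\tau/N)P$, which proves the upper bound.

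For the lower bound, choose $T$ attaining $\tau$, and give $i$ the weight $b_i=\lfloor\log_2r_i\rfloor$. Let $h(i)$ be the largest total weight of a path from $i$ down to a leaf. Take independent fair bits $Y_j$, and let $X_i$ encode those with $h(i)-b_i<j\le h(i)$. The descendants of $i$ use only bits with $j\le h(i)-b_i$, and at most $\log_2\tau$ bits are used in all. Therefore

$$I_T(P)\ge\sum_ib_i\log2-\log\tau\ge\log(N/\tau)-n\log2.\qquad∎$$

The next example shows that the error in Theorem 4.2 need not tend to $0$ as $r\to\infty$.

**Example 4.4.** In Example 2.4 we have $n-d=1$. Label the states $0,1,\dots,s$, where $s=r-1$. Let $P$ be uniform on the $2s$ points $(0,a,0,a)$ and $(a,0,a,0)$ with $a\ne0$. Every $Q\in\mathcal M_{\mathcal C}$ satisfies

$$Q(0,a,0,a)\le Q_{12}(0,a)\,Q_4(a),\qquad Q(a,0,a,0)\le Q_1(a)\,Q_{34}(a,0).$$

Put $u=Q_1(0)$ and $v=Q_4(0)$. Summed over $a\neq 0$, the four factors on the right are at most $u$, $1-v$, $1-u$ and $v$. By the AM–GM inequality, the geometric mean of $Q$ on the support of $P$ is at most

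$$\frac{\sqrt{u(1-u)v(1-v)}}{s^2}\le\frac1{4s^2}.$$

Hence $D(\mathcal M_{\mathcal C})\ge\log(2r-2)$, which exceeds $\log r$ by $\log2-o(1)$.

## 5. Graphical and simplicial models

We now apply Theorem 4.2 to the two classical families.

### 5.1. Graphical models

For the model $\mathcal M_G$ of a bidirected graph $G$, the connected sets are those that induce connected subgraphs [6, 15]. So $d$ is the treedepth of $G$. Chen et al. [5] proved that every graph of treedepth $d$ has an induced subgraph with the same treedepth and at most $d^{O(d)}$ vertices. This removes $n$ from the error term.

**Corollary 5.1.** *If $G$ has treedepth $d\ge2$ and every variable has $r$ states, then*

$$D(\mathcal M_G)=(n-d)\log r+O(d^2\log d),$$

*with an absolute implied constant.*

*Proof.* Let $A$ be the vertex set of such a subgraph. Apply (5) to $G[A]$ and $P_A$, and make the other variables independent and uniform. The resulting $Q$ lies in $\mathcal M_G$ by Lemma 2.2. Since $P_A\ge P$, it satisfies $Q\ge r^{d-n}(11(\#A)^2)^{-d}P$. The lower bound is that of Theorem 4.2. ∎

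These upper bounds improve on the trivial bound $n\log r$ only when $r$ is large enough. For binary variables, a separate argument shows that the saving over the trivial bound is still unbounded exactly when the treedepth is.

**Proposition 5.2.** *Let all variables be binary. If $G$ has treedepth $d$ and its longest path has $p$ vertices, then $p\ge d$ and*

$$\tfrac12\log(p/6)\le n\log2-D(\mathcal M_G)\le d\log2.$$

*Proof.* A depth-first search forest is a splitting forest, so $p\ge d$. The right inequality comes from Theorem 4.2.

For the left inequality, label the states $\pm1$. Let $P$ have entropy $H$, and put $M=\lceil2e^H\rceil\le3e^H$. Choose $\lfloor p/M\rfloor$ disjoint subpaths of a longest path, each with $M-1$ vertices. On one of them, let $Y_0=1,Y_1,\dots,Y_{M-1}$ be the partial products of the variables. If $Y'$ is an independent copy of $Y$, then

$$\sum_{a,b}(\mathbb E\,Y_aY_b)^2=\mathbb E\Big(\sum_aY_aY_a'\Big)^2\ge M^2\sum_xP(x)^2\ge M^2e^{-H}.$$

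The diagonal terms contribute $M\le M^2e^{-H}/2$. So the subpath contains a nonempty interval $J$ for which $\rho_J=\mathbb E_P\prod_{i\in J}X_i$ satisfies $\rho_J^2\ge e^{-H}/2$.

Choose one such interval in each subpath, and set

$$Q(x)=2^{-n}\prod_J\Big(1+\rho_J\prod_{i\in J}x_i\Big).$$

The marginal $Q_A$ retains only the factors with $J\subseteq A$. Each $J$ is connected, so $Q\in\mathcal M_G$. By Pinsker's inequality, the logarithm of the factor for $J$ has $P$-expectation at least $\rho_J^2/2$. Therefore

$$n\log2-D(P\|Q)\ge H+\Big\lfloor\frac pM\Big\rfloor\frac{e^{-H}}4\ge H+\frac{pe^{-2H}}{12}-\frac14\ge\frac12\log\frac p6,$$

where the last step minimizes over $H$. ∎

**Example 5.3.** The model of the path on $n$ vertices consists of the $1$-dependent sequences of length $n$. Its clique number is $2$ and its treedepth is $\lceil\log_2(n+1)\rceil$ [14]. For binary variables, Proposition 5.2 places $n\log2-D(\mathcal M_G)$ between $\frac12\log(n/6)$ and $\log(2n)$.

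### 5.2. Simplicial complex models

Let $\Sigma$ be a simplicial complex with vertex set $[n]$. In the model $\mathcal M_\Sigma$ of [4], the variables in each face are completely independent. The connected sets are the vertices and the nonfaces [15].

**Corollary 5.4.** *If every variable has $r$ states, then*

$$0\le D(\mathcal M_\Sigma)-(\dim\Sigma)\log r\le n\log(11n^2).$$

*Proof.* A splitting forest removes vertices one at a time until a face $F$ remains, and the vertices of $F$ are then its leaves. Its height is $n-\#F+1$. Every facet occurs as $F$, so the treedepth is $n-\dim\Sigma$. Apply Theorem 4.2. ∎

Table 1 compares the true growth rate with the clique bound from the introduction. Here a clique is a set all of whose nonempty subsets are connected.

| Model | Limit of $D(\mathcal M)/\log r$ as $r\to\infty$ | Clique bound $n-\omega$ |
|---|---|---|
| Complete independence | $n-1$ | $n-1$ |
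| $k$-wise independence, $2\le k\le n$ | $k-1$ | $n-1$ |
| Path | $n-\lceil\log_2(n+1)\rceil$ | $n-2$ |
| Cycle, $n\ge4$ | $n-1-\lceil\log_2n\rceil$ | $n-2$ |

*Table 1. Growth of the maximum divergence with the number of states.*

We have not determined the constant term of $D(\mathcal M_{\mathcal C})$ as $r\to\infty$. We also do not know whether, for binary graphical models, $n\log2-D(\mathcal M_G)$ is always at least a constant multiple of the treedepth.

## References

1. Y. Alexandr and S. Hoşten, *Maximum information divergence from linear and toric models*, arXiv:2308.15598.
2. N. Ay, *An information-geometric approach to a theory of pragmatic structuring*, Ann. Probab. 30 (2002).
3. N. Ay and A. Knauf, *Maximizing multi-information*, Kybernetika 42 (2006).
4. T. Boege, S. Petrović and B. Sturmfels, *Marginal independence models*, Proc. ISSAC 2022, arXiv:2112.10287.
5. J. Chen et al., *Efficient fully dynamic elimination forests with applications to detecting long paths and cycles*, Proc. SODA 2021.
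6. M. Drton and T. S. Richardson, *Binary models for marginal independence*, J. R. Stat. Soc. Ser. B 70 (2008).
7. A. C. Giannopoulou, P. Hunter and D. M. Thilikos, *LIFO-search: a min–max theorem and a searching game for cycle-rank and tree-depth*, Discrete Appl. Math. 160 (2012).
8. W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist. 19 (1948).
9. D. Holden and Y. Kalai, *Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE*, arXiv:1910.02590.
10. C. Lancien and A. Winter, *Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction*, arXiv:1506.07002.
11. F. Matúš, *Stochastic independence, algebraic independence and abstract connectedness*, Theoret. Comput. Sci. 134 (1994).
12. F. Matúš, *Divergence from factorizable distributions and matroid representations by partitions*, IEEE Trans. Inform. Theory 55 (2009).
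13. G. Montúfar, J. Rauh and N. Ay, *Maximal information divergence from statistical models defined by neural networks*, arXiv:1303.0268.
14. J. Nešetřil and P. Ossona de Mendez, *Sparsity: Graphs, Structures, and Algorithms*, Springer, 2012.
15. F. Ponce-Carrión and S. Sullivant, *Marginal independence and partial set partitions*, arXiv:2402.16292.
16. A. Postnikov, *Permutohedra, associahedra, and beyond*, Int. Math. Res. Not. (2009).
17. D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci. 26 (1983).
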